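# On the Space Complexity of Multicommodity Flow and Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Luby and Nisan showed that linear programs with non-negative coefficients can be approximated in polylogarithmic space. Kalai, Raz and Regev showed that this is unlikely when only the variables and the objective are non-negative, even if the polyhedron is preprocessed. Multicommodity flow lies between the two cases, since its formulation with non-negative coefficients has exponential size. We ask on which side it falls.

Our main result is an algorithm for undirected graphs with polynomially bounded integer data. It allows any number of commodities, and capacities and costs on both edges and vertices. It computes a $(1+\varepsilon)$-approximate flow in deterministic space $\mathrm{poly}(\log N,1/\varepsilon)$, or in randomized parallel time $\mathrm{poly}(\log N,1/\varepsilon)$ on polynomially many processors. The best previous parallel time was $N^{o(1)}$, though with much less work. The algorithm extends to traffic equilibria with polynomial latencies of constant degree, when every arc has an opposite arc of comparable latency.

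We then show that one-way arcs make traffic equilibrium hard. In a fixed acyclic network in which the latency of every arc equals its load, approximating the total travel time within $2^{(\log N)^{1-\delta}}$ is P-hard under polylog-space reductions. The same construction shows that the space of our algorithm cannot be made subpolynomial in $1/\varepsilon$, unless all of P is computable in space $n^{o(1)}$.

**Keywords:** Linear programming, multicommodity flow, traffic equilibrium, space complexity, preprocessing

## 1. INTRODUCTION

Routing many streams of traffic through one network is among the oldest uses of Linear Programming. The problem is given by a graph and $k$ pairs of vertices $(s_i,t_i)$, with $s_i\ne t_i$. We regard an undirected edge as two opposite arcs.

A *flow* $F$ consists of a non-negative $s_i$–$t_i$ flow on the arcs for every $i$. We write $y_i\ge0$ for the value of the $i$-th flow, and $x_a$ for the total amount on arc $a$. The *load* of an edge is the total amount on its arcs. The load of a vertex is the total amount that enters it or starts there.

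Suppose that edges and vertices have capacities and costs, and that a budget $B$ is given. A flow is *feasible* if no load exceeds its capacity, and the sum of cost times load, over all edges and vertices, is at most $B$. One may look for a feasible flow that meets given demands $y_i=d_i$, or for one that maximizes $\pi\cdot y$ for given weights $\pi\geq0$.

In the *traffic equilibrium* problem, every arc has instead a continuous non-decreasing latency $l_a(x_a)$. A flow that meets the demands is a (Wardrop) equilibrium if it uses only paths of minimum latency. The equilibria are exactly the flows that meet the demands and minimize

$$\Psi(x)=\sum_a\int_0^{x_a}l_a(z)\,dz,$$

and they all have the same *total travel time* $\sum_a x_al_a(x_a)$ [4]. In this problem we always assume that $t_i$ is reachable from $s_i$.

Throughout, the input numbers are non-negative integers, and capacities, demands and $B$ are positive. The parameter $N$ bounds all these numbers, as well as the numbers of vertices, edges and pairs. We assume that $1/\varepsilon$ is an integer and is at most $N$.

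### 1.1 The Space Complexity of Multicommodity Flow

Linear Programming is P-complete, even to approximate [7, 23]. *Positive* linear programs, in which all variables and coefficients are non-negative, can nevertheless be approximated in polylogarithmic space [18]. Kalai, Raz and Regev [13] considered *semi-positive* programs, in which the constraints may have negative coefficients. They proved that approximation is then P-hard under polylog-space reductions, even for a fixed polyhedron.

Multicommodity flow is semi-positive when written with one variable per arc and commodity. It is positive when written with one variable per path, but there may be exponentially many paths. Koh, Weinstein and Yingchareonthawornchai [17] discuss this obstacle, and overcome it for cut-covering programs.

For flows, the parallel time can be bounded in terms of the length of the paths [3]. For undirected graphs, Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [9] obtained a constant factor in parallel time $N^{\delta}$, for every fixed $\delta>0$. The closest work to ours is that of Haeupler, Jiang, Long, Saranurak and Wang [10]. For $\varepsilon\ge1/\mathrm{polylog}(N)$, they obtain a $(1+\varepsilon)$-approximation in undirected graphs with costs and vertex capacities, in parallel time $N^{o(1)}$ and with almost optimal work.

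With edge capacities alone and no costs, one can also use congestion approximators [24, 1], and we claim no novelty for that case. As explained in [10], those methods do not handle costs, and the oblivious routings behind them do not exist for vertex capacities [12].

### 1.2 Our Results

Our main result, Theorem 1, approximates undirected multicommodity flow, with costs and vertex capacities, within $1+\varepsilon$. It uses deterministic space, or randomized parallel time, $\mathrm{poly}(\log N,1/\varepsilon)$. To our knowledge no such bound was known. The parallel time improves on [10]. The work is a large polynomial, and in this respect [10] is much better.

Theorem 2 extends the algorithm to traffic equilibria with polynomial latencies of constant degree. It requires every arc to have an opposite arc whose latency is at most $\beta$ times larger, and its bounds are polynomial in $\beta$.

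Theorem 9 shows that some condition of this kind is needed. In one-way networks, approximating the total travel time within $2^{(\log N)^{1-\delta}}$ is P-hard under polylog-space reductions, even when every latency is $l_a(z)=z$. Theorem 10 shows that a polynomial dependence on $1/\varepsilon$ is needed in Theorem 1, unless all of P is computable in space $n^{o(1)}$.

As in the approximation result of [13], these reductions take quasi-polynomial time. Their networks are fixed, and only the pairs depend on the input. They therefore apply also to an algorithm that can read $\mathrm{poly}(N)$ bits obtained by arbitrary preprocessing of the network. In that case, the resulting small-space algorithms for P use advice of quasi-polynomial length.

### 1.3 Organization of the Paper

Section 2 contains the algorithms. Section 3 contains the hardness results, and its proofs can be read independently.

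## 2. A MULTI-SCALE APPROACH

**THEOREM 1.** *Consider an undirected graph with capacities and costs on edges and vertices, a budget, and $k$ pairs, where all data are integers bounded by $N$. Each of the following tasks can be performed in deterministic space $\mathrm{poly}(\log N,1/\varepsilon)$. Each can also be performed, with high probability, in parallel time $\mathrm{poly}(\log N,1/\varepsilon)$ on $\mathrm{poly}(N)$ processors.*

*(a) Given demands, either report correctly that no feasible flow meets them, or output a flow that meets them and exceeds the capacities and the budget by a factor of at most $1+\varepsilon$.*

*(b) Given weights $\pi\ge0$, output a feasible flow for which $\pi\cdot y$ is at least $1-\varepsilon$ times the maximum.*

**THEOREM 2.** *Fix a constant $D$. Consider a traffic network without parallel arcs, whose latencies are non-zero polynomials of degree at most $D$ with coefficients in $\{0,\dots,N\}$. Let $\beta\le N$ be a positive integer, and suppose that every arc $a$ has an opposite arc $a'$ with $l_{a'}(z)\le\beta\, l_a(z)$ for all $z\ge0$.*

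*One can compute a flow that meets the demands, and whose potential $\Psi$ and total travel time are both within a factor $1\pm\varepsilon$ of their values at equilibrium. The resources are as in Theorem 1, with $\mathrm{poly}(\log N,\beta,1/\varepsilon)$ in place of $\mathrm{poly}(\log N,1/\varepsilon)$.*

**High-level idea.** As in [10], it is enough to find a flow of almost optimal cost that exceeds the capacities by a moderate factor. We first show how to route while losing a polylogarithmic factor in both length and capacity. We call such routes *detours*. They are too expensive for whole paths, but we can afford them on a tiny fraction of the total length.

We then describe a path by recursive bisection, as in Savitch's theorem [22], and record only how often each triple (start, midpoint, end) occurs at each scale. This gives a convex program of polynomial size, which we solve approximately. Wherever two consecutive scales of the solution disagree, we insert a detour.

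### 2.1 Preliminaries

#### 2.1.1 Notation

In Sections 2.1–2.4, the graph $G$ is simple and undirected. Only its vertices have capacities, which are positive integers $c(v)$. The *congestion* $\mathrm{cong}(F)$ is the largest ratio between the load of a vertex and its capacity. We put $\mathrm{len}(F)=\sum_a x_a$, and we write $|P|$ for the number of edges of a path $P$. A weighted collection of walks defines a flow, in which the load of a vertex is the weighted number of visits to it.

An algorithm runs in $R$ *rounds* if it is a composition of $R$ stages on data of size $\mathrm{poly}(N)$, where each stage is a uniform NC computation or an application of Fact 3 below. Such an algorithm takes randomized parallel time $R\cdot\mathrm{polylog}(N)$. It also runs in deterministic space $R\cdot\mathrm{polylog}(N)$, by recomputing each intermediate bit when it is needed. It therefore suffices to count rounds.

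#### 2.1.2 Linkings

Let $S$ and $T$ be disjoint sets of *tokens*, each placed at a vertex, and let $h$ be a positive integer. A *linking* is a collection of paths, each joining a token of $S$ to a token of $T$, that uses every token at most once and every vertex $v$ at most $c(v)$ times. Its *profit* is $\sum_P(1-|P|/2h)$.

**FACT 3** ([14, 21, 8]). *If all numbers are given in unary, the following can be computed in RNC, and also in deterministic polylogarithmic space: a linking of maximum profit, and numbers $\alpha_\tau,p_v\ge0$ such that $\sum_\tau\alpha_\tau+\sum_vc(v)p_v$ equals that profit and*

$$\alpha_\sigma+\alpha_\tau+\sum_{v\in P}p_v\ \ge\ 1-\frac{|P|}{2h}\tag{1}$$

*for every path $P$ from a token $\sigma\in S$ to a token $\tau\in T$.*

This is a single-commodity minimum-cost flow problem, together with its dual. After each vertex $v$ is replaced by $c(v)$ copies, the standard reduction from disjoint paths turns it into minimum-weight bipartite perfect matching with unary weights. That problem is in RNC [14, 21] and in uniform quasi-NC [8], and hence in polylogarithmic space. The dual is read from shortest-path distances in the residual network. We use no other randomness.

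#### 2.1.3 Multiplicative Weights

**FACT 4** (see [2]). *For $n\ge 2$ and $0<\delta<1$, there are $I=O(\delta^{-2}\log n)$ and a rule that produces distributions $\mu^1,\dots,\mu^I$ on $[n]$, where $\mu^t$ depends on loss vectors $\xi^1,\dots,\xi^{t-1}\in[-1,1]^n$, such that for all losses and every distribution $\mu^*$,*

$$\frac1I\sum_{t=1}^I\langle\xi^t,\mu^t-\mu^*\rangle\le\delta .$$

The rule is computable in NC. We may round the losses to multiples of a small constant times $\delta$. The entries of $\mu^t$ are then rationals with $\mathrm{poly}(\log n,1/\delta)$ bits, so bit lengths do not compound between iterations. All other arithmetic below is exact.

### 2.2 Finding Detours

We begin with a form of the random-subset argument of Bourgain [5] and Matoušek [19]. For a positive integer $L=O(\log N)$, let

$$\Delta=\frac1{4L},\qquad \varphi=\frac1{128L^2},\qquad \lambda=2^{17}L^5 .$$

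**LEMMA 5.** *Consider a pseudometric on $2k\le2^L$ points, partitioned into $k$ pairs. Suppose that at least half of the pairs have distance more than $1/2$. One can find in NC two sets $S,T$, at distance more than $\Delta$ from each other, such that at least $\varphi k$ pairs have one point in each set.*

PROOF. Choose $r\in\{0,\dots,L-1\}$ and $j\in\{3,\dots,L+3\}$ uniformly. Choose a set $A$ that contains each point with probability $2^{-j}$, pairwise independently. Let $S$ consist of the points at distance at most $r\Delta$ from $A$. Let $T$ consist of those at distance more than $(r+1)\Delta$ from $A$. The two sets are at distance more than $\Delta$.

Fix a pair $a,b$ at distance more than $1/2$. For $0\le i\le L$, let $B_i$ be the closed ball of radius $i\Delta$, centered at $a$ for even $i$ and at $b$ for odd $i$. Consecutive balls are disjoint. Since there are at most $2^L$ points, some value of $r$ satisfies $|B_{r+1}|\le2|B_r|$. For this $r$, some value of $j$ satisfies $1/16<2^{-j}|B_r|\le1/8$.

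For these values, the probability that $A$ contains exactly one point of $B_r$ and none of $B_{r+1}$ is at least

$$2^{-j}|B_r|\,\big(1-3\cdot2^{-j}|B_r|\big)>1/32 .$$

In this event, one of $a,b$ is in $S$ and the other is in $T$. The expected number of separated pairs is therefore at least $(k/2)/(32L(L+1))\ge\varphi k$. The sample space has size $2^{O(L)}$, so we can try all its points. $\square$

The next lemma either routes a request or certifies that little flow can join its ends along short paths. The proof is a cut-matching game [16] with the entropy potential of [15]. Length-constrained certificates of this kind appear in [11, 9, 10].

**LEMMA 6.** *Suppose we are given $k\le 2^{L-1}$ requests $(u,v)$ with $u\ne v$, possibly repeated, and a positive integer $h$. Assume that the size of $G$, the capacities and $h$ are at most $\mathrm{poly}(N)$. In $O(L^8)$ rounds one can accept or reject each request, and compute a unit flow for each accepted request, such that:*

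1. *Each of these flows has $\mathrm{len}\le\lambda h$, and together they have congestion at most $\lambda L$.*
2. *Consider any weighted collection of paths of congestion at most $1$, in which each path has at most $h$ edges and joins the two ends of some rejected request. Its total weight is at most $k$.*

Item 2 puts no limit on the weight given to any one request. This will be important later.

PROOF. We work in phases. Suppose that $k'$ requests are undecided at the start of a phase. Place a token at each end of each of them. Every token $\tau$ holds a distribution $\nu_\tau$ on the $2k'$ tokens, initially the point mass at $\tau$. The distance between two tokens is the total variation distance between their distributions.

Repeat the following until the phase ends. If at least half of the requests have their two tokens at distance at most $1/2$, we *accept*. Otherwise, obtain $S,T$ from Lemma 5 and apply Fact 3. If the linking has at least $\varphi k'/8$ paths, we *mix*, and if not, we *reject*. Accepting or rejecting ends the phase.

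*Mixing.* For each path of the linking, with tokens $\sigma$ and $\tau$, replace both $\nu_\sigma$ and $\nu_\tau$ by their average $\bar\nu$. By Pinsker's inequality, the sum of their entropies, in nats, grows by

$$\mathrm{KL}(\nu_\sigma\|\bar\nu)+\mathrm{KL}(\nu_\tau\|\bar\nu)\ge\Delta^2 .$$

The sum of all the entropies is at most $2k'L$. Hence a phase has at most $R=16L/(\varphi\Delta^2)=\lambda/4$ mixing steps. Every path used in them has at most $2h$ edges, since the linkings have maximum profit.

*Accepting.* We accept the requests whose tokens are at distance at most $1/2$.

Consider the random walk that starts at a token and goes over the linkings of the phase from last to first. If the current token is an end of a path of the linking, the walk crosses that path with probability $1/2$. Otherwise it stays. The walk from $\tau$ ends with distribution $\nu_\tau$. Each step is doubly stochastic. Thus, if one unit of mass starts at every token, each path of each linking is crossed by total mass $1$.

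Let $a,b$ be the tokens of an accepted request. For every token $\sigma$, take the walk from $a$ conditioned on ending at $\sigma$, followed by the *reverse* of the walk from $b$ conditioned on ending at $\sigma$. Here we use that $G$ is undirected. Give this route weight $\min\{\nu_a(\sigma),\nu_b(\sigma)\}$. The weights sum to at least $1/2$, so scaling by at most $2$ gives a unit flow.

Each route has at most $4Rh=\lambda h$ edges. Over all accepted requests, each path of each linking is used with weight at most $2$. The congestion is therefore at most $2R\le\lambda$. The flows are computed in NC from products of the transition matrices.

*Rejecting.* The profit is less than $\varphi k'/8$. At least $\varphi k'$ requests have one token in $S$ and one in $T$. Fewer than $\varphi k'/2$ of them have tokens $a,b$ with $\alpha_a+\alpha_b>1/4$. We reject the remaining ones, of which there are at least $\varphi k'/2$.

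By (1), a path $P$ with at most $h$ edges between the ends of such a request has $\sum_{v\in P}p_v\ge1/4$. A collection of such paths with congestion at most $1$ therefore has weight at most

$$4\sum_vc(v)p_v<\varphi k'/2 .$$

This is at most the number of requests rejected in the phase. Summing over the phases gives Item 2.

There are at most $L$ accepting phases, which gives Item 1. There are $O(L/\varphi)=O(L^3)$ phases in all, and each takes $O(L^5)$ rounds. $\square$

### 2.3 Making Detours Rare

Let $G$ have $n$ vertices. Suppose that every arc has a cost $\gamma_a\in[0,1]$, and that every pair has a level $j_i\in\{1,\dots,J\}$ and a prize $\pi_i\in[0,2^{j_i}]$. Costs and prizes are rationals of polynomial bit length. The *net cost* of a flow is

$$\mathrm{net}(F)=\gamma\cdot x-\pi\cdot y .$$

Let $Z$ be a positive integer. We call a flow *short* if it is a weighted collection of simple paths of congestion at most $1$, the paths of pair $i$ have at most $2^{j_i}$ edges, and $\sum_i2^{j_i}y_i\le Z$.

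**LEMMA 7.** *Suppose that $n$, $k$, $2^J$, $Z$, the capacities and the integer $1/\eta$ are at most $\mathrm{poly}(N)$. In $\mathrm{poly}(\log N,1/\eta)$ rounds one can compute a flow $F$ such that*

$$\mathrm{cong}(F)\le\mathrm{polylog}(N)/\eta,\qquad \mathrm{len}(F)\le Z\cdot\mathrm{polylog}(N),$$

*and $\mathrm{net}(F)\le\mathrm{net}(F^*)+\eta Z$ for every short flow $F^*$.*

PROOF. We fix the parameters in the following order:

$$Z'=(J+2)Z,\quad Q=n^22^J,\quad L=\lceil\log_2(4QZ')\rceil,\quad \delta=\frac{\eta}{4\lambda(J+2)},\quad W=\frac{4J}{\delta},$$

where $\lambda=2^{17}L^5$ as before.

**Plans.** A *segment* is a triple $(u,v,j)$ of two vertices, possibly equal, and a level $0\le j\le J$. We define four kinds of *items*. Each item $e$ has a weight $w_e$, and may supply and need segments.

| Item | Weight | Supplies | Needs |
|---|---|---|---|
| start $i$, for each pair | $2^{j_i}$ | nothing | $(s_i,t_i,j_i)$ |
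| split $(u,m,v,j)$, for vertices $u,m,v$ and $1\le j\le J$ | $2^j$ | $(u,v,j)$ | $(u,m,j-1)$ and $(m,v,j-1)$ |
| step $(u,v)$, for an arc or for $u=v$ | $1$ | $(u,v,0)$ | nothing |
| idle | $1$ | nothing | nothing |

A *plan* $g$ gives each item an amount $g_e\ge0$, with $\sum_ew_eg_e\le Z'$. For a segment $\sigma$, let $\mathrm{need}_g(\sigma)$ and $\mathrm{supply}_g(\sigma)$ be the total amounts needed and supplied, counted with multiplicity. Put $\gamma_{(u,u)}=0$, and define

$$\Phi(g)=\sum_{\text{steps }e}\gamma_eg_e-\sum_{\text{starts }i}\pi_ig_i+\lambda\sum_{\sigma=(u,v,j)}2^j\big(\mathrm{need}_g(\sigma)-\mathrm{supply}_g(\sigma)\big)_+ .$$

The function $\Phi$ is convex. By the table, each of its subgradients satisfies

$$|\partial_e\Phi|\le\lambda w_e .\tag{2}$$

A short flow $F^*$ defines a plan $g^*$, as follows. Extend each path of pair $i$ to exactly $2^{j_i}$ steps by repeating $t_i$, and bisect it recursively. Add the weight of the path to the start item $i$, and to the item of every split and every step that occurs. One unit of pair $i$ contributes total weight $(j_i+2)2^{j_i}$. We can therefore use the idle item to make the total weight exactly $Z'$. All needs equal the supplies, so

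$$\Phi(g^*)=\mathrm{net}(F^*).\tag{3}$$

**Pruning a plan.** Let $g$ be a plan. For $0\le j<J$, let $d_j(u,v)$ be the amount of $(u,v,j)$ that is needed by split items. Then $\sum_{u,v}d_j(u,v)\le Z'/2^j$.

Apply Lemma 6 with $h=2^j$, with capacities $WQ\,c(v)$, and with $\lceil Qd_j(u,v)\rceil$ copies of each request $(u,v)$, $u\neq v$. The number of requests is at most

$$QZ'/2^j+n^2\le 2QZ'/2^j .$$

Call the segment $(u,v,j)$ *bad* if one of its copies is rejected. Call a split item bad if it needs a bad segment. The *pruned plan* $\hat g$ is obtained from $g$ by setting the amounts of the bad items to zero.

If $u\ne v$, $d_j(u,v)>0$ and the segment $(u,v,j)$ is not bad, its *detour* is the average of the unit flows of its copies. The detour has $\mathrm{len}\le\lambda2^j$. If every detour of level $j$ is used in amount at most $d_j(u,v)$, then together they have congestion at most $\lambda LW$ with respect to $c$. For $u=v$ the detour is empty.

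We claim that, whichever plan $g$ was pruned, the bad items have little weight in $g^*$:

$$\sum_{e\text{ bad}}w_eg^*_e\le 8JZ'/W=2\delta Z'.\tag{4}$$

To see this, consider the level-$j$ pieces of the bisected paths of $F^*$ that have distinct ends. After removing repetitions of the sink, they are paths with at most $2^j$ edges. A vertex of a path of $F^*$ lies in at most two of its pieces of this kind, so the pieces have congestion at most $2$.

Multiply their weights by $WQ/2$ and apply Item 2 of Lemma 6. It follows that the pieces whose segments are bad have total weight at most $4Z'/(W2^j)$ in $F^*$. Hence the bad split items of level $j+1$ have weight at most $8Z'/W$ in $g^*$. Summing over $j$ gives (4).

**Turning a pruned plan into a flow.** Here needs and supplies refer to $\hat g$. For every pair $i$, issue $\hat g_i$ units of *orders* for the segment $(s_i,t_i,j_i)$. Process the levels from $J$ down to $0$.

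Of the orders for a segment $\sigma$, a fraction $\min\{1,\mathrm{supply}(\sigma)/\mathrm{need}(\sigma)\}$ is *served*. The served orders are divided among the items that supply $\sigma$, in proportion to their amounts. Orders are then treated as follows:

- An order served by a split is replaced by orders for the two segments that the split needs.
- An order served by a step crosses the arc, or stays in place if $u=v$.
- An unserved order that came from a split follows the detour of $\sigma$. The detour exists because bad items were removed.
- An unserved order that came from a start item is dropped.

Every order for $(u,v,j)$ that is not dropped becomes a flow from $u$ to $v$. We thus obtain a flow $F$, which is computable in $O(J)$ rounds.

By induction from the top level, the orders for $\sigma$ total at most $\mathrm{need}(\sigma)$, and so every item $e$ is used in amount at most $\hat g_e$. The unserved orders for $\sigma$ total at most $(\mathrm{need}(\sigma)-\mathrm{supply}(\sigma))_+$. An unserved unit of level $j$ either pays at most $\lambda2^j$ for a detour or loses a prize of at most $2^j$. Therefore

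$$\mathrm{net}(F)\le\Phi(\hat g).\tag{5}$$

The detours have total congestion at most $J\lambda LW$. A step $(u,v)$ with $u\neq v$ is used in amount at most $d_0(u,v)$, and only if $(u,v,0)$ is not bad. It loads $u$ and $v$ no more than the detour of that segment would. Hence

$$\mathrm{cong}(F)\le(J+1)\lambda LW,\qquad \mathrm{len}(F)\le Z'+J\lambda Z' .$$

These are the first two bounds of the lemma.

**Finding a good plan.** Apply Fact 4 to the set of items. Given $\mu^t$, let $g^t_e=Z'\mu^t_e/w_e$. Prune $g^t$ to $\hat g^t$, and let $B^t$ be the set of bad items. Use the losses

$$\xi^t_e=\frac12\left(\frac{\partial_e\Phi(g^t)}{\lambda w_e}+\mathbf 1[e\in B^t]\right),$$

which lie in $[-1,1]$ by (2).

Let $\mu^*_e=w_eg^*_e/Z'$. By convexity,

$$2\langle\xi^t,\mu^t-\mu^*\rangle\ \ge\ \frac{\Phi(g^t)-\Phi(g^*)}{\lambda Z'}+\mu^t(B^t)-\mu^*(B^t).$$

By (2), we have $\Phi(\hat g^t)\le\Phi(g^t)+\lambda Z'\mu^t(B^t)$. By (4), we have $\mu^*(B^t)\le2\delta$. By Fact 4, the left-hand side is at most $2\delta$ for some $t$. For this $t$,

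$$\Phi(\hat g^t)\le\Phi(g^*)+4\delta\lambda Z'=\Phi(g^*)+\eta Z .$$

We output the flow of the plan $\hat g^t$ that minimizes $\Phi$. The lemma follows from (3) and (5). $\square$

### 2.4 Removing the Excess Congestion

Give the edges of $G$ lengths $\ell\ge0$, equal in the two directions, and put

$$\|F\|=\max\{\mathrm{cong}(F),\ \ell\cdot x\}.$$

For a vector $a$ on the arcs, let $\bar a_{(u,v)}=\max\{a_{(u,v)},a_{(v,u)}\}$. We call an inequality $a\cdot x-\pi\cdot y\le b$ *tame* if $a,\pi\ge0$, $|b|\le1$, and

$$\bar a\cdot x+\pi\cdot y\le\|F\|\qquad\text{for every flow }F.$$

A convex combination of tame inequalities is tame.

**LEMMA 8.** *Suppose we are given at most $N$ tame inequalities, where all coefficients and lengths are rationals of magnitude at most $N$ and of polynomial bit length. In $\mathrm{poly}(\log N,1/\varepsilon)$ rounds one can compute a flow $F$ with the following property. If some flow $F^*$ with $\|F^*\|\le1$ satisfies all the inequalities, then $F$ violates each of them by at most $\varepsilon$.*

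PROOF. By removing cycles, we may assume that $F^*$ consists of simple paths. Let $\eta=\varepsilon/8$ and $\Lambda=N^2$. Both $\mathrm{len}(F^*)$ and $\sum_iy_i^*$ are at most $\sum_vc(v)\le\Lambda$.

We first treat one tame inequality $a\cdot x-\pi\cdot y\le b$ that is satisfied by $F^*$. Replace each edge $e$ by a path of

$$m_e=1+\lfloor\Lambda(\ell_e+\bar a_e)\rfloor$$

edges, whose inner vertices have capacity $N$. In each direction, spread $\Lambda$ times the coefficient of the original arc equally over the $m_e$ new arcs. This gives costs in $[0,1]$. In the new graph, $F^*$ has congestion at most $1$ and $\mathrm{len}\le3\Lambda$.

Give pair $i$ the prize $\Lambda\pi_i$. Let $2^{j_i}$ be the least power of two that is at least $\max\{2,\Lambda\pi_i/\eta\}$. Then

$$\sum_i2^{j_i}y_i^*\le2\Lambda+2\Lambda/\eta\le Z:=4\Lambda/\eta .$$

Delete from $F^*$ the paths of each pair $i$ that have more than $2^{j_i}$ edges. The prize of such a path is at most $\eta$ times its number of edges, so the net cost grows by at most $3\eta\Lambda$. The remaining flow is short.

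Apply Lemma 7 with accuracy $\eta^2$, which adds an error of $\eta^2Z=4\eta\Lambda$. Return to $G$ by taking the net flow of each commodity along each subdivided edge. This increases no load and no cost. Dividing by $\Lambda$, we see that the resulting flow $F$ satisfies

$$a\cdot x-\pi\cdot y\le b+7\eta,\qquad \|F\|\le\rho:=\mathrm{polylog}(N)/\eta^2 .\tag{6}$$

The bound on $\|F\|$ holds whether or not $F^*$ exists.

Now apply Fact 4 to the set of inequalities, with $\delta=\eta/(\rho+1)$. Given $\mu^t$, let $F^t$ satisfy (6) for the $\mu^t$-combination of the inequalities. The loss of inequality $r$ is

$$\xi^t_r=-\,\frac{a_r\cdot x^t-\pi_r\cdot y^t-b_r}{\rho+1},$$

which lies in $[-1,1]$ by tameness. Take $\mu^*$ to be the point mass at $r$. Fact 4 shows that the average of the flows $F^t$ violates inequality $r$ by at most $7\eta+\eta=\varepsilon$. $\square$

In the two applications below, we replace $N$ by a suitable polynomial in $N$ when we invoke Lemma 8.

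### 2.5 Proof of Theorem 1

PROOF. Subdivide every edge by a vertex that carries its capacity and its cost. Give every pair a new source and a new sink, attached by one edge each to $s_i$ and $t_i$. The new terminals have cost $0$. Their capacity is $d_i$ in task (a) and $N$ in task (b). The load of every other vertex now equals its inflow, and also its outflow.

We impose the inequalities

$$\frac{\mathrm{inflow}(v)}{c(v)}\le1\quad\text{for every non-terminal }v,\qquad \frac1B\sum_v\mathrm{cost}(v)\,\mathrm{inflow}(v)\le1 .$$

The length of an edge $\{u,v\}$ is $(\mathrm{cost}(u)+\mathrm{cost}(v))/3B$.

In task (a), we add the inequalities $-y_i/d_i\le-1$. In task (b), for a target value $\theta>0$, we add the inequality $-\pi\cdot y/\theta\le-1$, and we increase the length of the edge at the $i$-th new source by $\pi_i/3\theta$.

After division by $3$, all these inequalities are tame. For the capacities and the demands, this follows from the term $\mathrm{cong}(F)$ in $\|F\|$. For the budget and the target, it follows from the term $\ell\cdot x$. A feasible flow on simple paths that meets the demands, or that has $\pi\cdot y=\theta$, satisfies all the inequalities and has $\|F\|\le1$.

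Apply Lemma 8 with accuracy $\varepsilon/9$. If such a flow exists, each inequality is violated by at most $\varepsilon/3$. We return to the original graph by taking net flows along the subdivided edges.

In task (a), if some violation exceeds $\varepsilon/3$, we report that no feasible flow meets the demands. Otherwise we rescale each commodity to value $d_i$. The capacities and the budget are then exceeded by a factor of at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

In task (b), the maximum is either $0$ or between $1/\mathrm{poly}(N)$ and $\mathrm{poly}(N)$. We try $O(\varepsilon^{-1}\log N)$ targets, one of which is between $1-\varepsilon/3$ times the maximum and the maximum. We divide each resulting flow by $1+\varepsilon/3$, and output the best feasible one, or the zero flow if there is none. Its value is at least $(1-\varepsilon/3)^2/(1+\varepsilon/3)\ge1-\varepsilon$ times the maximum. $\square$

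### 2.6 Proof of Theorem 2

PROOF. Constants in this proof may depend on $D$. Let $x^*$ be an equilibrium, let $\Psi^*=\Psi(x^*)$, and let $d=\sum_id_i$. No commodity of $x^*$ uses a cycle, so all its loads are at most $d$. Some arc carries at least $1/N$, so $\Psi^*\ge N^{-D-1}/(D+1)$.

Let $\varepsilon'$ be a sufficiently small constant times $\varepsilon^{D+1}$. Using the lower bound on $\Psi^*$, choose an integer $Q=\mathrm{poly}(N)$ with $\sum_al_a(d)/Q\le\varepsilon'\Psi^*$.

We measure flow in units of $1/Q$. Replace each two opposite arcs between $u$ and $v$ by $Qd$ *lanes*. Lane $j$ is an undirected path $u,m,v$, whose middle vertex has capacity $2$. A unit on the arc $(m,v)$ pays the price $l_{(u,v)}(j/Q)/Q$, and symmetrically for $(m,u)$.

Suppose that each lane carries at most one unit in each direction. Then any way of placing the load $x_a$ on the lanes costs at least $\int_0^{x_a}l_a$. Filling the lanes in order costs at most $l_a(d)/Q$ more than this integral. Hence $x^*$ can be placed at total price at most $(1+\varepsilon')\Psi^*$.

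Give the original vertices capacity $Qd$, and attach new terminals of capacity $Qd_i$ as in Section 2.5. For a budget $B$, we impose the inequalities

$$x_{(m,v)}\le1,\qquad x_{(m,u)}\le 1,\qquad \frac{\text{total price}}{B}\le1,\qquad -\frac{y_i}{Qd_i}\le-1 .$$

The length of an edge $\{m,v\}$ is the price of $(m,v)$ divided by $(1+\beta)B$, and likewise for $\{m,u\}$. The edges at the new terminals have length $0$.

After division by $4\beta$, all the inequalities are tame. By the assumption on opposite arcs, the length of a lane is at most its price in either direction divided by $B$. Thus, if $B\ge(1+\varepsilon')\Psi^*$, the equilibrium gives a solution with $\|F^*\|\le1$.

We try $O(\log N/\varepsilon')$ budgets, one of which lies between $(1+\varepsilon')\Psi^*$ and $(1+\varepsilon')^2\Psi^*$. For that budget, Lemma 8 with accuracy $\varepsilon'/4\beta$ gives a flow that violates each inequality by at most $\varepsilon'$. Take net flows along the lanes, and let $x'$ be the resulting loads in the original units. Then $x'/(1+\varepsilon')$ fits on the lanes at price at most $B$, so its potential is at most $B$.

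Now rescale every commodity to meet its demand exactly. The resulting loads $x$ satisfy

$$\Psi(x)\le\Big(\frac{1+\varepsilon'}{1-\varepsilon'}\Big)^{D+1}B\le(1+O(\varepsilon'))\Psi^* .$$

Among all the budgets for which this rescaling is possible, we output the flow of least potential.

It remains to compare travel times. Write $\Psi=\sum_{r=1}^{D+1}\Psi_r$, where $\Psi_r$ is homogeneous of degree $r$. The total travel time is $\sum_rr\Psi_r$. For $r\ge2$ and $u,v\ge0$, Clarkson's inequality gives

$$\Big|\frac{u-v}2\Big|^r\le\frac{u^r+v^r}2-\Big(\frac{u+v}2\Big)^r .$$

Since $\Psi((x+x^*)/2)\ge\Psi^*$, it follows that $\Psi_r(|x-x^*|)=O(\varepsilon')\Psi^*$ for every $r\ge2$. The function $\Psi_r(|\cdot|)^{1/r}$ is a seminorm, and $\Psi_r(x),\Psi_r(x^*)=O(\Psi^*)$. Therefore

$$|\Psi_r(x)-\Psi_r(x^*)|=O\big((\varepsilon')^{1/(D+1)}\big)\,\Psi^* .$$

The same bound holds for $r=1$, by subtraction from $\Psi$. The total travel time at equilibrium is at least $\Psi^*$, so the theorem follows from the choice of $\varepsilon'$. $\square$

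## 3. A HASHING-BASED APPROACH

The algorithm of Section 2 relies on walking backwards. We now show that without this ability, traffic equilibrium is hard even for linear latencies.

**THEOREM 9.** *For every $\delta\in(0,1)$, there are directed acyclic graphs $G_t$, of size $N_t$, and numbers $C_t>0$ with the following property. Let every arc have latency $l_a(z)=z$, and let $\mathcal L$ be a language decidable in time $t(n)\ge n$, where $t$ is a polynomial. Then a polylog-space reduction maps every $x^*\in\{0,1\}^n$ to a set of pairs in $G_{t(n)}$, with unit demands, for which the total travel time at equilibrium is*

- *at most $C_{t(n)}$, if $x^*\in\mathcal L$;*
- *more than $2^{(\log N_{t(n)})^{1-\delta}}\cdot C_{t(n)}$, if $x^*\notin\mathcal L$.*

**THEOREM 10.** *If task (a) of Theorem 1 can be performed in space $(1/\varepsilon)^{o(1)}\cdot\mathrm{polylog}(N)$, then every language in P is computable in space $n^{o(1)}$.*

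**High-level idea.** Every commodity evaluates the same circuit, but stores only a digest of the wire values under its own key. The digest is a linear version of a Merkle tree [20]. To read a wire, a commodity has to guess preimages of digests.

After each guess, we make the commodity visit the vertices named by the preimages that it did *not* guess. False preimages depend on the key, so a correct guess meets no other traffic. The true preimage is common to many keys, so a wrong guess leads into a bottleneck. For linear latencies, the number of commodities that share a bottleneck must greatly exceed the length of a path. We arrange this by giving each guess $q$ alternatives and each bottleneck $q^2$ keys.

### 3.1 Evaluating a Circuit by Guessing

For each $t$, fix a log-space uniform NAND circuit of size $\mathrm{poly}(t)$ that evaluates any circuit of $t^3$ gates, given its description and its input. By the standard simulation of Turing machines by circuits, $x^*$ can be mapped in logarithmic space to an input that this circuit accepts if and only if $x^*\in\mathcal L$. Pad the circuit to $2^m$ wires, where $m=O(\log t)$. Identify the wires, in topological order, with the leaves of a complete binary tree. The output is the rightmost leaf.

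Let $q$ be a prime. A *key* is a tuple $z=(U_1,\dots,U_m)$ of $2\times2$ matrices over $\mathbb F_q$. A leaf that holds the bit $e$ has digest $(e,0)\in\mathbb F_q^2$. A node of height $j$, whose left and right children have digests $v$ and $w$, has digest $v+U_jw$. The digest of the root is linear in the leaves. Thus, setting a leaf from $0$ to $e$ adds $e$ times a vector that depends only on $z$ and on the leaf.

The program for key $z$ has three registers $\mathit{root},v,w\in\mathbb F_q^2$, and one more for a bit. Its state is an element of $\Sigma=\mathbb F_q^7$. Initially, $\mathit{root}$ is the digest of the tree that holds the input on the input wires and $0$ elsewhere, and the other registers are zero.

To *read* a leaf, the program sets $v\leftarrow\mathit{root}$, and does the following for $j=m,\dots,1$.

1. For $c=2,1$: let $u$ be column $c$ of $U_j$. Guess $w_c\in\mathbb F_q$, and set $v\leftarrow v-w_cu$. Then wait for $q$ time steps, indexed by $b\in\mathbb F_q$. We call these steps the *test* of the guess.
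2. If the path to the leaf goes right at height $j$, set $v\leftarrow w$.

The bit read is $1$ if the first coordinate of $v$ is $1$, and is $0$ otherwise.

For each gate in turn, the program reads the two inputs and writes their NAND into $\mathit{root}$. Finally it reads the output wire and erases everything except this bit. The *accepting state* is the final state with bit $1$. Every run makes the same number $R=O(m2^m)$ of guesses, and takes the same number $T=O(Rq)$ of steps.

In the *honest run*, every guess is the true coordinate of the digest of the right child. This run accepts if and only if $x^*\in\mathcal L$. Some accepting run always exists, since the last guess determines the last bit read.

At every time, a run occupies a *channel*, which is determined by the time, the key and the state. Consider step $b$ of a test, and let $z^-$ be the key with the column $u$ omitted. If $b\ne w_c$, the channel is

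$$\big(z^-,\ v+(w_c-b)u\big).$$

The second entry is the value that $v$ would have taken under the guess $b$. In all other cases, the channel is $(\mathrm{private},z)$.

**LEMMA 11.** *At every time, the honest runs of distinct keys occupy distinct channels. Moreover, there is a set $X$ of $Rq^{4m-2}$ pairs (time, channel) that is met by every run that is not honest.*

PROOF. Fix a guess. Let $b^\circ$ be its honest value, and let $v^\circ$ be the honest value of $v$ after it. The digests of the two children depend only on $U_1,\dots,U_{j-1}$. The vector $v^\circ$ is the left digest if $c=1$. If $c=2$, it is the left digest plus the first coordinate of the right digest times the first column of $U_j$. So $b^\circ$ and $v^\circ$ are functions of $z^-$.

At step $b\ne b^\circ$ of the test, the honest channel is $(z^-,v^\circ+(b^\circ-b)u)$. It determines $z^-$, then $u$, and hence $z$. A private channel also determines $z$. This proves the first claim.

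For every guess and every $z^-$, put into $X$ the channel $(z^-,v^\circ)$ at step $b^\circ$ of the test. Consider the first wrong guess of a run. After it, $w_c\ne b^\circ$ and $v=v^\circ+(b^\circ-w_c)u$. At step $b^\circ$, the run therefore occupies the channel $(z^-,v^\circ)$. $\square$

### 3.2 The Network

A path must keep both its state and its key when it passes through a shared channel. We preserve the state by a mask. We preserve the key by labels, in the spirit of the labeling schemes used for directed congestion minimization [6].

**LEMMA 12.** *There is a directed graph $H$, depending only on $t$ and $q$, with layers $0,\dots,T$, with arcs only from each layer to the next, and of size $q^{O(m)}$. Every $x^*$ defines $k$ pairs from the first layer to the last, where $k$ depends only on $t$ and $q$ and each sink is reachable from its source, such that:*

1. *If $x^*\in\mathcal L$, the pairs can be joined by vertex-disjoint paths.*
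2. *If $x^*\notin\mathcal L$, some set of $kR/q^2$ vertices meets every path that joins a pair.*

*The graph and the pairs are computable in space $\mathrm{poly}(m,\log q)$.*

PROOF. A *color* consists of a key $z$ and a mask $\rho\in\Sigma$. Number the colors $\chi=1,\dots,K$, where $K=q^{4m+7}$, and let $M=TK^2+1$. A vertex of $H$ consists of a time, a channel, an element of $\Sigma$, and a label in $\mathbb Z_M^2$.

Write $\mathrm{ch}_\tau(z,\sigma)$ for the channel of key $z$ in state $\sigma$ at time $\tau$. For every color $\chi=(z,\rho)$, every transition $\sigma\to\sigma'$ that the program for $z$ can make at time $\tau$, and every label $\omega$, add the arc

$$\big(\tau-1,\ \mathrm{ch}_{\tau-1}(z,\sigma),\ \sigma+\rho,\ \omega\big)\ \longrightarrow\ \big(\tau,\ \mathrm{ch}_\tau(z,\sigma'),\ \sigma'+\rho,\ \omega+(\chi,\chi^2)\big).$$

The transitions do not depend on $x^*$.

There is one pair for every color $\chi=(z,\rho)$ and every label $\omega$, so $k=KM^2$. Both of its vertices have the channel $(\mathrm{private},z)$. The source has time $0$, the initial state of $z$ plus $\rho$, and label $\omega$. The sink has time $T$, the accepting state plus $\rho$, and label $\omega+T(\chi,\chi^2)$.

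Suppose that a path with arc colors $\chi_1,\dots,\chi_T$ joins this pair. Then $\sum_\tau\chi_\tau\equiv T\chi$ and $\sum_\tau\chi_\tau^2\equiv T\chi^2$ modulo $M$. All four numbers are less than $M$, so both congruences are equalities. Hence $\sum_\tau(\chi_\tau-\chi)^2=0$, and every arc has color $\chi$. Once the color is fixed, a vertex determines the state. The paths that join the pair therefore correspond exactly to the accepting runs of $z$. In particular, such a path exists.

If $x^*\in\mathcal L$, take the paths of the honest runs. By Lemma 11, a vertex on one of them determines the key. It then determines the honest state, the mask, and the initial label. So the paths are disjoint.

If $x^*\notin\mathcal L$, no accepting run is honest. Every path that joins a pair thus contains a vertex whose time and channel are in $X$. There are $|X|\,q^7M^2=kR/q^2$ such vertices.

A vertex is named by $O(m\log q)$ bits. An initial digest is a sum over the input wires, which can be accumulated one term at a time. This gives the bounds on size and space. $\square$

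### 3.3 Proof of Theorem 9

PROOF. Let $c=\lceil1/\delta\rceil+1$, and let $q$ be the least prime above $2^{m^c}$. By padding, we may assume that $m$ exceeds any given constant. Obtain $G_t$ from $H$ by replacing every vertex by an arc. A path that joins a pair now has $2T+1$ arcs. Let $C_t=k(2T+1)$.

The total travel time is $\sum_ax_a^2=2\Psi(x)$, so the equilibrium minimizes it. If $x^*\in\mathcal L$, the disjoint paths show that it is at most $C_t$.

If $x^*\notin\mathcal L$, some $kR/q^2$ arcs carry total load at least $k$. By the Cauchy–Schwarz inequality, the total travel time is at least $kq^2/R$. The ratio between the two bounds is

$$\frac{q^2}{R(2T+1)}=\Omega\Big(\frac q{R^2}\Big)>2^{m^c/2}.$$

We have $\log N_t=O(m^{c+1})$ and $(c+1)(1-\delta)<c$. Hence the ratio exceeds $2^{(\log N_t)^{1-\delta}}$ for large $m$. The reduction uses space $\mathrm{poly}(m)=\mathrm{polylog}(n)$. $\square$

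### 3.4 Proof of Theorem 10

PROOF. Let $\mathcal L\in\mathrm P$, and apply Lemma 12 with the least prime $q\ge4R$. Then $T=\mathrm{poly}(n)$, and $H$ has size $2^{O(\log^2n)}$. Forget the directions of the arcs. Let all capacities, demands and edge costs be $1$, and let all vertex costs be $0$. Put $B=kT$ and $\varepsilon=1/(3T)$.

If $x^*\in\mathcal L$, the disjoint paths form a feasible flow that meets the demands. An algorithm for task (a) must then output a flow.

Suppose that $x^*\notin\mathcal L$, and consider a flow that meets the demands with all loads at most $2$. Every path that joins a pair has at least $T$ edges, and it has exactly $T$ only if it is a directed path of $H$. By Lemma 12, the directed paths carry at most $2kR/q^2\le k/2$ units. The cost is therefore at least $kT+k/2>(1+\varepsilon)B$, so the algorithm cannot output a flow.

Thus the algorithm decides $\mathcal L$. Since $1/\varepsilon=\mathrm{poly}(n)$ and $\log N=O(\log^2n)$, it does so in space $n^{o(1)}$. $\square$
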